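\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
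\numberwithin{equation}{section}

\title{Kernel Limit for Recurrent Neural Networks with Full Weight Matrices Trained Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel limit is proved for recurrent neural networks trained online by truncated backpropagation through time, as the width $N$, the length of the data sequence and the number of training steps grow together. Lam, Sirignano and Spiliopoulos obtained such a limit for a recurrent matrix with identical rows, normalised by $1/N$ and trained with clipping. They left open the case of a full matrix and the normalisations $N^{-\beta_1}$ with $1/2\le\beta_1<1$. We treat both, without clipping, for every truncation depth, and on training horizons that grow polynomially in $N$. At $\beta_1=1/2$ the initial matrix is Gaussian and the network need not be a contraction: for the hyperbolic tangent, every gain below one is allowed. The limit kernel then depends on the whole input history, and under natural conditions the trained network converges to the optimal predictor given the infinite past. For the model with identical rows we find the optimal exponent in the rate of convergence. The proof combines Gaussian conditioning, a free probability bound for products of Jacobians that survives the perturbations caused by training, and an energy inequality that replaces clipping.
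\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network (RNN) reads a data sequence one term at a time and stores what it has read in a hidden layer, its memory. In online training, the memory and the parameters are updated together along a single sequence that is never restarted. This article determines the wide-network limit of that procedure when the recurrent weight matrix has $N^2$ free entries.

We consider the Elman network \cite{elman} with $N$ hidden units,
\begin{equation}\label{eq:rnn}
S_{k+1}=\sigma\big(WX_k+N^{-\beta_1}BS_k\big),\qquad S_0=0,\qquad \hat Y_k=N^{-\beta}C^\top S_{k+1},
\end{equation}
where $C\in\R^N$, $W\in\R^{N\times d}$ and $B\in\R^{N\times N}$. It is trained for $NT$ steps by stochastic gradient descent, with backpropagation through time truncated after $\tau$ steps (tBPTT) \cite{WP}.

Wide feedforward networks in this scaling follow a linear ordinary differential equation (ODE) driven by the neural tangent kernel \cite{JGH,COB}. Lam, Sirignano and Spiliopoulos \cite[Theorem 3.3]{LSS} proved the analogous statement for \eqref{eq:rnn}, with data generated by a contractive Markov chain. Their theorem assumes $B^{ij}=B^j$, $\beta_1=1$, $\beta\in(1/2,1)$, $\tau=1$ and clipped updates. Its error is a power of $1/N$ with exponent at most $\min\{(1-\beta)/3,\beta-1/2\}$. Under these assumptions the entire past reaches the hidden layer through one scalar. The introduction of \cite{LSS} poses two problems: to treat a full matrix $B$, and to treat $1/2\le\beta_1<1$, where $B$ was expected to drive the limit dynamics.

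Our results are as follows.
\begin{itemize}
\item We prove the kernel limit for full matrices, for all $\beta_1\in[1/2,1]$, $\beta\in[1/2,1)$ and $\tau\in\{1,2,\dots,\infty\}$, without clipping. At $\beta_1=1/2$, the distance to the ODE started from the initial network is at most $T^3N^{\beta-1}$, up to logarithms (Theorem \ref{thm:main}). The reduction to a kernel method holds simultaneously for all bounded data sequences (Theorem \ref{thm:path}).
\item Training of $B$ contributes to the limit only at $\beta_1=1/2$. For $\beta_1>1/2$ the kernel is the one found in \cite{LSS} (Remark \ref{rem:phase}).
\item For the model of \cite{LSS}, the exponent improves to $\min\{1-\beta,\beta-1/2\}$, and this is optimal (Corollary \ref{cor:tied}).
\item At $\beta_1=1/2$, with a bias and input weights of full support, the trained network converges to the conditional mean of the target given the infinite past of the input. This holds even for $\tau=1$ (Proposition \ref{prop:bayes}).
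\end{itemize}
We assume Gaussian recurrent weights at $\beta_1=1/2$, and a mean-field stability condition throughout. The feature-learning scaling $\beta=1$ is not treated.

Most other results on wide RNNs concern sequences of fixed length. The recurrent tangent kernel was computed in that setting in \cite{AWBB,Yang,YL}, and for $\tau=\infty$ our kernel is its extension to infinite histories. Rates for a fixed computational graph were obtained recently in \cite{AMT}, and in \cite{Mosig} for training under a non-degeneracy condition. Finite-width guarantees for offline training appear in \cite{ALS}, with width polynomial in the sequence length and the sample size, and in \cite{CE} for diagonal recurrent matrices. Offline training with $\beta=1$ is studied in \cite{ALM}. The covariance kernel of an untrained RNN goes back to \cite{HS}, and \cite{DORK} gives rates when the weights are redrawn at every step. Equilibrium models have unbounded depth but a constant input \cite{FK,Ling,Gao}. Online training at fixed width is analysed in \cite{MO,LSS2}. We know of no earlier limit theorem for online training with a full recurrent matrix.

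The main obstacle is that one random matrix is applied $NT$ times while training perturbs it. The usual remedy is to assume that the network is a contraction in the Euclidean norm \cite{MH,Ling}. For $\tanh$ and centred Gaussian weights of standard deviation $g$, this requires $g<1/2$, whereas mean-field theory places the transition to chaos at $g=1$ \cite{SCS,MSS}. We assume only that the mean-field memory map is a contraction. We then show that products of a fixed large number of Jacobians contract, uniformly over a neighbourhood of the trajectory that does not shrink with $N$.

This step uses the Gaussian conditioning method of \cite{Bolt,BM}, the intrinsic freeness theorem of \cite{BBvH}, and a linearisation in the manner of \cite{HT}. The resulting estimate is a relative of the bound of Bai and Yin \cite{BY} for powers of a random matrix. Two further ideas are borrowed. Backward vectors at different lags are asymptotically orthogonal, as observed at fixed length in \cite{AWBB,Yang}; here this makes the tBPTT kernel symmetric and positive semidefinite. Their largest entries control the linearisation error, as in \cite{LZB}.

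Section \ref{S:setup} describes the model and Section \ref{S:results} states the results. Section \ref{S:memory} analyses the untrained network, and Section \ref{S:training} analyses training. The appendices contain an energy inequality and three probabilistic lemmas.

\section{Assumptions, Data, and Network}\label{S:setup}

\paragraph{Notation.} The Euclidean norm is $|\cdot|$ and the maximum norm of a vector is $|\cdot|_\infty$. For $u,v\in\R^N$ put
\[
\ip uv=N^{-1}u^\top v,\qquad \|u\|=\ip uu^{1/2},\qquad u\otimes v=N^{-1}uv^\top .
\]
The vector of ones is $\one$. For an $N\times N$ matrix $Q$, $\|Q\|$ is the operator norm, $\tr Q=N^{-1}\sum_iQ^{ii}$ and $\|Q\|_2=(\tr Q^\top Q)^{1/2}$. For $W\in\R^{N\times d}$ with rows $W^i$, we put $\|W\|^2=N^{-1}\sum_i|W^i|^2$.

All estimates are for sufficiently large $N$. Constants $\sC,\cc>0$ may change from line to line. Unless stated otherwise they do not depend on $N$, $T$, $\tau$ or the input sequence. We write $a\lesssim b$ for $a\le\sC b$, and $a\lessapprox b$ for $a\le(\log N)^{\sC}b$. A quantity whose size is $\lessapprox b$ is denoted by $\tO(b)$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-\cc\log^3N)$. This property is preserved by intersecting $\exp(O(\log^2N))$ events with common constants.

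\subsection{Data sequences}

Throughout, the inputs $X_k$ lie in a compact convex set $\X\subset\R^d$ and the targets satisfy $|Y_k|\le C_y$.

A \emph{history} is a finite or infinite sequence $x=(x_0,x_1,\dots)$ in $\X$, with the most recent input first. The empty history $\emptyset$ is allowed. We write $\ell(x)$ for the length, $x^{(j)}=(x_j,x_{j+1},\dots)$ for the shifts, and $x_{<k}$ for the truncation to at most $k$ entries. Let $\XX$ be the set of histories and $\XX_f$ the set of finite ones. For $\rho\in(0,1)$ define
\[
d_\rho(x,x')=\sum_{j\ge0}\rho^j|x_j-x_j'| ,
\]
where a missing entry is at distance $1+\operatorname{diam}\X$ from each point of $\X$ and at distance $0$ from another missing entry. Then $\XX$ is compact and $\XX_f$ is dense. For small $t$, $\XX$ has a $t$-net of $\exp(O(\log^2(1/t)))$ histories of length $O(\log(1/t))$. The history at time $k$ is $\bX_k=(X_k,\dots,X_0)$.

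The next assumption is used only where it is mentioned.

\begin{assumption}[Mixing]\label{as:mix}
The data are independent of the initial parameters and adapted to a filtration $(\mathcal F_k)$. There is a probability measure $\mu$ on $\XX\times[-C_y,C_y]$ such that, for each $\rho\in(0,1)$, there are $\sC$ and $q<1$ with
\[
\mathsf{Wass}_1\big(\operatorname{Law}(\bX_{k+l},Y_{k+l}\mid\mathcal F_k),\mu\big)\le\sC q^l\qquad\text{a.s., for all }k,l\ge0 .
\]
The Wasserstein distance refers to the metric $d_\rho(x,x')+|y-y'|$.
\end{assumption}

The measure $\mu$ is then carried by infinite histories.

\begin{example}\label{ex:data}
In \cite{LSS}, $(X_k,Z_k)$ is a bounded Markov chain whose kernel contracts $\mathsf{Wass}_2$ by a factor $L<1$, and $Y_k$ is a bounded Lipschitz function of $(X_k,Z_k)$ and an i.i.d.\ noise. Let $\mu$ be the law of the infinite input history and the current target for the stationary chain. From time $k$ on, couple the given chain with the stationary one by optimal one-step couplings, using the same noise. After $i$ steps their mean distance is $O(L^i)$. The distance in Assumption \ref{as:mix} is therefore $O(\sum_{j\le l}\rho^jL^{l-j})$, and the assumption holds.
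\end{example}

\subsection{The recurrent network}

Fix $\beta\in[1/2,1)$. The three assumptions of this subsection are in force throughout.

\begin{assumption}[Activation]
The function $\sigma$ is $C^2$, and the suprema $C_\sigma,C_{\sigma'},C_{\sigma''}$ of $|\sigma|,|\sigma'|,|\sigma''|$ are finite.
\end{assumption}

\begin{assumption}[Initialisation]\label{as:init}
The arrays $C_0,W_0,B_0$ are independent. The $C_0^i$ are i.i.d.\ with a fixed centred sub-Gaussian law of variance $\mu_{c^2}$. The $W_0^i$ are i.i.d.\ with a fixed law $\lambda$ that has a finite second moment. One of the following holds.
\begin{itemize}
\item[(G)] $\beta_1=1/2$, and the $B_0^{ij}$ are i.i.d.\ $\mathcal N(\nu N^{-1/2},g^2)$, where $\nu\in\R$ and $g>0$.
\item[(S)] $\beta_1\in(1/2,1]$, $\nu\in\R$, and the variables $B_0^{ij}-\nu N^{\beta_1-1}$ are i.i.d.\ with a fixed centred sub-Gaussian law.
\item[(T)] $\beta_1=1$, and the rows are tied, $B^{ij}=B^j$, throughout training. The $B_0^j$ are i.i.d.\ with a fixed bounded law, and $\nu=(\E[(B_0^1)^2])^{1/2}>0$.
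\end{itemize}
\end{assumption}

In (G) and (S) the mean is scaled so that its contribution to $N^{-\beta_1}B_0$ has bounded norm. Case (T) is the model of \cite{LSS}. To treat the three cases together, define the constants $g,\kappa,\kappa_N,\eta_N$ and the variables $b^j$ by
\[
\begin{array}{c|ccccc}
 & g & \kappa & \kappa_N & \eta_N & b^j\\\hline
\text{(G)} & g & 1 & 1 & N^{-1/2} & 1\\
\text{(S)} & 0 & 0 & N^{1-2\beta_1} & N^{1/2-\beta_1} & 1\\
\text{(T)} & 0 & 0 & 0 & N^{-1/2} & B_0^j/\nu
\end{array}
\]
Let $w\sim\lambda$, $b\sim b^1$ and $\zeta_1,\zeta_2,\dots$ be independent, with $\zeta_1\sim\mathcal N(\nu,g^2)$ and $\zeta_i\sim\mathcal N(0,g^2)$ for $i\ge2$. For $a\in\ell^2$ write $\zeta\cdot a=\sum_i\zeta_ia_i$.

\begin{assumption}[Mean-field stability]\label{as:chi}
\[
\chi:=\sup\Big\{\E\big[\sigma'(w\cdot z+\zeta\cdot a)^2(\zeta\cdot v)^2\big]:\ z\in\X,\ a,v\in\ell^2,\ |a|\le C_\sigma,\ |v|\le1\Big\}<1 .
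\]
\end{assumption}

\begin{example}\label{ex:chi}
We always have $\chi\le C_{\sigma'}^2(\nu^2+g^2)$. The hypotheses of \cite{LSS} therefore give $\chi<1/2$. For $\sigma=\tanh$ and $\nu=0$, every $g<1$ is allowed. Larger gains are possible with a bias. Suppose that the first coordinate of every input is $1$ and that $\lambda=\mathcal N(0,s^2I)$. Integrating first over $w_1$ gives
\[
\chi\le\frac{\nu^2+g^2}{s\sqrt{2\pi}}\int_\R\sigma'(t)^2\,dt .
\]
For $\tanh$, any $g$ and $\nu$ are then allowed once $s$ is large enough.
\end{example}

\subsection{Training the parameters}

Put $A_k=N^{-\beta_1}B_k$, $\theta_k=(C_k,W_k,A_k)$ and
\[
\epsilon=N^{\beta-1}.
\]
At step $k$ the algorithm performs the forward pass
\[
\hat H_k=W_kX_k+A_k\hat S_k,\qquad \hat S_{k+1}=\sigma(\hat H_k),\qquad \hat Y_k=\epsilon^{-1}\ip{C_k}{\hat S_{k+1}},
\]
with $\hat S_0=0$, and records the residual $E_k=\hat Y_k-Y_k$. With $\hat D_k=\operatorname{diag}\sigma'(\hat H_k)$, the backward pass is
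\[
\hat\delta_{k,0}=\hat D_kC_k,\qquad \hat\delta_{k,j}=\hat D_{k-j}A_k^\top\hat\delta_{k,j-1}\quad(1\le j<\min\{\tau,k+1\}).
\]
As in \cite{LSS}, all of $C,W,B$ have learning rate $\alpha N^{2\beta-2}$, with $\alpha>0$ fixed. The updates for the loss $E_k^2/2$ are
\begin{equation}\label{eq:update}
\begin{aligned}
C_{k+1}&=C_k-\frac{\alpha\epsilon}NE_k\hat S_{k+1},\qquad
W_{k+1}=W_k-\frac{\alpha\epsilon}NE_k\sum_j\hat\delta_{k,j}X_{k-j}^\top,\\
A_{k+1}&=A_k-\frac{\alpha\epsilon}NE_k\Big(\kappa_N\sum_j\hat\delta_{k,j}\otimes\hat S_{k-j}+\one\otimes v_k\Big).
\end{aligned}
\end{equation}
In cases (G) and (S), $v_k=0$. In case (T) we allow any rule with $\|v_k\|\le C_\sigma\sum_j\|\hat\delta_{k,j}\|$. This covers the truncated gradient $v_k=\sum_j\ip{\hat\delta_{k,j}}\one\hat S_{k-j}$ and the rule $v_k=\ip{\hat\delta_{k,0}}{\hat S_k}\one$ of \cite[Algorithm 1]{LSS}.

For $x\in\XX_f$, let $f_k^N(x)$ be the final output of the network \eqref{eq:rnn} when it reads $x$, oldest entry first, with the parameters frozen at $\theta_k$. For functions of histories, $\|\cdot\|_\infty$ is the supremum over $\XX_f$.

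\section{Main Results}\label{S:results}

Fix $p\ge1$. The statements below refer to a single event $\Omega_N$, constructed in Proposition \ref{prop:good}. It depends only on the initial parameters, and $\mathbb P(\Omega_N)\ge1-N^{-p}$. We abbreviate $(C_0,W_0,A_0)$ to $(C,W,A)$.

\subsection{Dynamics of the memory layer}

For nonempty $x\in\XX_f$, the untrained network is given by
\[
H(x)=Wx_0+AS(x^{(1)}),\qquad S(x)=\sigma(H(x)),\qquad D(x)=\operatorname{diag}\sigma'(H(x)),
\]
with $S(\emptyset)=0$ and $D(\emptyset)=0$. Its Jacobians and backward vectors are
\[
J_0(x)=I,\qquad J_{j+1}(x)=J_j(x)D(x^{(j)})A,\qquad \delta_j(x)=D(x^{(j)})J_j(x)^\top C .
\]

In the limit, $\R^N$ is replaced by the space $\mathbb L$ of square-integrable functions of $(w,b,\zeta)$. Since $\E b^2=1$, we can fix a linear isometry $\iota:\mathbb L\to\ell^2$ whose first coordinate is $s\mapsto\E[bs]$.

\begin{lemma}[The limit memory]\label{lem:fixed}
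There is a unique map $\bar S:\XX\to\mathbb L$ with $\bar S(\emptyset)=0$ and
\begin{equation}\label{eq:fixed}
\bar S(x)=\sigma(\bar H(x)),\qquad \bar H(x)=w\cdot x_0+\zeta\cdot\iota\bar S(x^{(1)})\qquad(x\ne\emptyset).
\end{equation}
Put $\bar D(x)=\sigma'(\bar H(x))$ and $\bar D(\emptyset)=0$. Then $\bar S$ and $\bar D$ are $d_\rho$-Lipschitz whenever $\rho\ge\sqrt\chi$.
\end{lemma}

Define
\[
\bar m(x)=\E\bar S(x),\qquad\Sigma(x,x')=\E[\bar S(x)\bar S(x')],\qquad\dot\Sigma(x,x')=\E[\bar D(x)\bar D(x')].
\]
Since $\bar S(x)$ is independent of $b$, equation \eqref{eq:fixed} says that
\begin{equation}\label{eq:gp}
\bar H(x)=w\cdot x_0+\nu\E[b]\,\bar m(x^{(1)})+gZ(x^{(1)}),
\end{equation}
where $Z$ is a centred Gaussian process with covariance $\Sigma$, independent of $w$. In particular, $\bar m$, $\Sigma$ and $\dot\Sigma$ do not depend on $\iota$.

\begin{proposition}\label{prop:memory}
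There is $\rho<1$ such that on $\Omega_N$, for all $x,x'\in\XX_f$ and $k\ge0$,
\[
|\ip{S(x)}{S(x')}-\Sigma(x,x')|\lessapprox\eta_N,\qquad \|J_k(x)\|+\|S(x)-S(x_{<k})\|\lesssim\rho^k .
\]
Moreover $\|f_0^N\|_\infty\lessapprox N^{1/2-\beta}$, and $f_0^N$ extends to a function on $\XX$ with $d_\rho$-Lipschitz constant $O(N^{p+1})$.
\end{proposition}

\begin{proof}
See Subsection \ref{SS:backward}.
\end{proof}

The constant $1$ in Assumption \ref{as:chi} cannot be increased in this proposition. Indeed, take case (G) with $\sigma=\tanh$, $\nu=0$ and $0\in\X$. Then $\chi=g^2$, and $J_k=A^k$ along zero inputs. If $g>1$, the circular law shows that $A$ has spectral radius greater than one with high probability.

\subsection{Dynamics of the outputs}

The limit kernel is
\begin{equation}\label{eq:kernel}
\begin{aligned}
\K(x,x')&=\Sigma(x,x')+\sum_{0\le j<\tau}\Pi_j(x,x')\Big[x_j\cdot x_j'+\kappa\,\Sigma(x^{(j+1)},x'^{(j+1)})\Big],\\
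\Pi_j(x,x')&=\mu_{c^2}\dot\Sigma(x,x')\prod_{i=1}^jg^2\dot\Sigma(x^{(i)},x'^{(i)}).
\end{aligned}
\end{equation}
A term with a missing entry vanishes, because then $\Pi_j=0$. The three parts of $\K$ come from the training of $C$, $W$ and $B$. We check in Subsection \ref{SS:wellposed} that $\K$ is bounded, Lipschitz and positive semidefinite.

We first compare the network with online kernel regression \cite{KSW}:
\begin{equation}\label{eq:lms}
\varphi_{k+1}=\varphi_k-\frac\alpha N\big(\varphi_k(\bX_k)-Y_k\big)\K(\cdot,\bX_k),\qquad\varphi_0=f_0^N .
\end{equation}
For a sufficiently large constant $\sC_*$, set
\[
\Err(N,T)=(\log N)^{\sC_*}\,T^3\,\big(N^{\beta-1}+\eta_N\big).
\]

\begin{theorem}[Arbitrary data]\label{thm:path}
On $\Omega_N$, for every data sequence, every $\tau\in\{1,2,\dots,\infty\}$ and every $T\ge1$ with $\Err(N,T)\le1$,
\[
\max_{k\le NT}\Big(\|f_k^N-\varphi_k\|_\infty+|\hat Y_k-\varphi_k(\bX_k)|\Big)\le\Err(N,T).
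\]
\end{theorem}

\begin{proof}
See Subsection \ref{SS:prelimit}.
\end{proof}

Let $f_t[f_0]$ denote the solution of
\begin{equation}\label{eq:ode}
\frac d{dt}f_t(x)=-\alpha\int\big(f_t(x')-y'\big)\K(x,x')\,\mu(dx',dy')
\end{equation}
with initial value $f_0$. We write $\E_{\rm d}$ for the expectation over the data alone.

\begin{theorem}[Kernel limit]\label{thm:main}
Let Assumption \ref{as:mix} hold, and let $T\ge1$ satisfy $\Err(N,T)\le1$.
\begin{enumerate}
\item[(a)] On $\Omega_N$,
\[
\sup_{t\le T}\E_{\rm d}\big\|f^N_{\lfloor Nt\rfloor}-f_t[f_0^N]\big\|_\infty\lesssim\Err(N,T).
\]
\item[(b)] If $\beta>1/2$, the limit is deterministic. On $\Omega_N$,
\[
\sup_{t\le T}\E_{\rm d}\big\|f^N_{\lfloor Nt\rfloor}-f_t[0]\big\|_\infty\lesssim\Err(N,T)+(\log N)^{\sC_*}TN^{1/2-\beta}.
\]
\item[(c)] If $\beta=1/2$ and $T,\tau$ are fixed, then $(f_t[f_0^N])_{t\le T}$ converges in law in $C([0,T];L^2(\mu))$ to $(f_t[\mathsf G])_{t\le T}$. Here $\mathsf G$ is centred Gaussian with covariance $\mu_{c^2}\Sigma$, and the initial value is defined arbitrarily off $\Omega_N$.
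\end{enumerate}
Suppose instead that the data are only stationary, ergodic and independent of the initial parameters. Let $\mu$ be the law of $((X_0,X_{-1},\dots),Y_0)$ in the two-sided extension. Then, for $\beta>1/2$ and fixed $T,\tau$, the left side of (b) tends to zero uniformly on $\Omega_N$.
\end{theorem}

\begin{proof}
See Subsection \ref{SS:averaging}.
\end{proof}

\begin{remark}\label{rem:phase}
In cases (S) and (T) we have $g=\kappa=0$. Put $u(x)=\nu\E[b]\bar m(x^{(1)})$ and $\varsigma_x(w)=\sigma(w\cdot x_0+u(x))$, with $\varsigma_\emptyset=0$. Then, for every $\tau$,
\[
\K(x,x')=\K_\lambda(\varsigma_x,\varsigma_{x'}),\qquad\K_\lambda(h,\varsigma)=\int\big(h\varsigma+\mu_{c^2}\nabla h\cdot\nabla\varsigma\big)\,d\lambda .
\]
This is the kernel of \cite{LSS}. Thus, under Assumption \ref{as:init} and with a common learning rate, the fluctuations and the training of $B$ affect the limit only at $\beta_1=1/2$. For centred weights and $\beta_1>1/2$, the limit has no memory at all.
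\end{remark}

The theorem of \cite{LSS} is phrased in terms of test functions $h\in C_b^2(\R^d)$. It compares
\[
\Gamma_k^N(h)=N^{-\beta}\sum_iC_k^ih(W_k^i)\quad\text{with}\quad\Gamma_t(h)=-\alpha\int_0^t\!\!\int\big(f_s[0](x)-y\big)\K_\lambda(h,\varsigma_x)\,d\mu\,ds .
\]
Indeed, $\Gamma_t(\varsigma_x)=f_t[0](x)$, so $\Gamma_t$ solves the limit equation of that paper, where it is denoted by $g_t$.

\begin{corollary}[Optimal exponent for tied rows]\label{cor:tied}
Consider case (T) with $\tau=1$, $\beta\in(1/2,1)$, bounded $C_0^i$ and Assumption \ref{as:mix}. This includes the setting of \cite[Theorem 3.3]{LSS}. For fixed $T>0$, with or without the clipping used there,
\[
\sup_{t\le T}\E\big|\Gamma^N_{\lfloor Nt\rfloor}(h)-\Gamma_t(h)\big|\le\sC_T\Big(N^{1/2-\beta}+(\log N)^{\sC}N^{\beta-1}\Big)\|h\|_{C^2}.
\]
There are a model satisfying the hypotheses of \cite{LSS} and a test function $h$ for which the left side is at least $\cc_T\,N^{-\min\{1-\beta,\,\beta-1/2\}}$.
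\end{corollary}

\begin{proof}
See Subsection \ref{SS:tied}.
\end{proof}

The exponent is strictly larger than that of \cite{LSS} for $\beta>5/8$. Its maximum over $\beta$ rises from $1/8$ to $1/4$.

\subsection{The limit network minimises the average loss}

Let $\mathcal L(f)=\frac12\int(f(x)-y)^2\,d\mu$. Its minimiser over all measurable functions of the infinite past is $f^*(x)=\E_\mu[y\mid x]$. For tied rows, \cite{LSS} shows that $\mathcal L$ does not increase along the limit equation. At $\beta_1=1/2$ it converges to its global minimum.

\begin{proposition}\label{prop:bayes}
Let Assumption \ref{as:mix} hold and fix $\tau$. The loss $\mathcal L(f_t[f_0])$ is non-increasing in $t$. Suppose further that (G) holds, $\sigma$ is not constant, $\lambda$ has support $\R^d$, and every point of $\X$ has first coordinate $1$. Then $f_t[f_0]\to f^*$ in $L^2(\mu)$ for every $f_0$. Moreover, if $T_N\to\infty$ and $\Err(N,T_N)\to0$, then
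\[
\int\Big(f^N_{\lfloor NT_N\rfloor}(x_{<N})-f^*(x)\Big)^2d\mu\longrightarrow0\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
See Subsection \ref{SS:bayes}.
\end{proof}

\section{Proof of the Dynamics of the Memory Layer}\label{S:memory}

Let $\mathbf b=(b^1,\dots,b^N)$ and $e_1=\mathbf b/\|\mathbf b\|$, with $e_1=\one$ if $\mathbf b=0$. In all three cases
\[
A=\bar A+R,\qquad\bar A=\nu\,\one\otimes e_1+gN^{-1/2}G,
\]
where $G$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $(C,W,\mathbf b,R)$. When $g=0$, $G$ is an auxiliary matrix. Bernstein's inequality and the norm bound for sub-Gaussian matrices \cite[Theorem 4.4.5]{Ver} show that w.o.p.
\begin{equation}\label{eq:basic}
\|R\|+\|e_1-\mathbf b\|\lessapprox\eta_N,\qquad\|A\|+\|\bar A\|+\|C\|\lesssim1 .
\end{equation}

\subsection{The fixed point}

Assumption \ref{as:chi} has two consequences. For $z\in\X$ and $|a|,|a'|\le C_\sigma$,
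\begin{align}
\|\sigma(w\cdot z+\zeta\cdot a)-\sigma(w\cdot z+\zeta\cdot a')\|_{L^2}&\le\sqrt\chi\,|a-a'|,\label{eq:contr}\\
g^2\,\E\,\sigma'(w\cdot z+\zeta\cdot a)^2&\le\chi .\label{eq:gchi}
\end{align}
For the first, differentiate along the segment from $a$ to $a'$. For the second, take a unit vector $v$ with $v_1=0$ and $v\perp a$.

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Consider maps from $\XX$ to the ball of radius $C_\sigma$ in $\mathbb L$ that vanish at $\emptyset$. By \eqref{eq:contr}, the right side of \eqref{eq:fixed} is a contraction of this set in the uniform metric. This gives existence and uniqueness. Furthermore,
\[
\|\bar S(x)-\bar S(x')\|_{L^2}\le\sC|x_0-x_0'|+\sqrt\chi\,\|\bar S(x^{(1)})-\bar S(x'^{(1)})\|_{L^2}.
\]
Iteration shows that $\bar S$ is Lipschitz. The same inequality holds with $\bar D$ on the left and $\sC$ in place of $\sqrt\chi$.
\end{proof}

Iterating \eqref{eq:contr} also gives
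\begin{equation}\label{eq:mffade}
\|\bar S(x)-\bar S(x_{<k})\|_{L^2}\le C_\sigma\chi^{k/2}.
\end{equation}

\subsection{Law of large numbers}\label{SS:lln}

Fix $x,x'\in\XX_f$ of length $O(\log N)$, and list their nonempty shifts $y$ in order of increasing length. Apply the Gram--Schmidt procedure to $e_1$ followed by the vectors $S(y)$, in this order. If a vector already lies in the current span, choose the next basis vector by a fixed measurable rule. This gives vectors $e_1,\dots,e_n$, orthonormal for $\ip\cdot\cdot$, with $n=O(\log N)$. Let $P$ be the projection onto their span and $P^\perp=I-P$.

Let $\cG_0$ be generated by $(C,W,\mathbf b,R)$. Each $S(y)$ is computed from $W$, $R$, $S(y^{(1)})$ and $GS(y^{(1)})$, and $S(y^{(1)})$ lies in the span of earlier basis vectors. Hence Lemma \ref{lem:cond} applies. In its notation, we obtain two facts.

First, let $\bZ$ be the $N\times n$ matrix with columns $\bar Ae_1,\dots,\bar Ae_n$. Its rows are i.i.d.\ copies of $(\zeta_1,\dots,\zeta_n)$, independent of $\cG_0$. With $a(y)=(\ip{e_i}{S(y)})_{i\le n}$,
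\begin{equation}\label{eq:rep}
H(y)=Wy_0+\bZ a(y^{(1)})+RS(y^{(1)}),\qquad|a(y)|\le C_\sigma .
\end{equation}
Second, $P$, $\bar AP$ and all the $D(y)$ are $\cG_n$-measurable, and
\begin{equation}\label{eq:split}
\bar A=\bar AP+gN^{-1/2}\tilde GP^\perp,
\end{equation}
where $\tilde G$ is a standard Gaussian matrix independent of $\cG_n$. None of these objects depends on $C$.

\begin{lemma}\label{lem:forward}
W.o.p., for all shifts $y,y'$ of $x$ or $x'$, the quantities
\[
\ip{e_1}{S(y)}-\E[b\bar S(y)],\quad\ip{S(y)}{S(y')}-\Sigma(y,y'),\quad\tr\big(D(y)D(y')\big)-\dot\Sigma(y,y')
\]
are $\tO(\eta_N)$.
\end{lemma}

\begin{proof}
For $a\in\ell^2$ let $\pi(a)=(a_1,|(a_2,a_3,\dots)|)\in\R^2$. This map is $1$-Lipschitz. Put $\bar a(y)=\iota\bar S(y)$ and
\[
\Phi_z(a)=\pi\big(\iota\,\sigma(w\cdot z+\zeta\cdot a)\big).
\]
For $\|s\|_{L^2}\le C_\sigma$ we have $\pi(\iota s)=(\E[bs],\min_{|t|\le C_\sigma}\|s-tb\|_{L^2})$. So $\Phi_z(a)$ depends on $a$ only through the law of $\zeta\cdot a$, and hence only through $\pi(a)$. Applying \eqref{eq:contr} to $(\pi(a),0,\dots)$ and $(\pi(a'),0,\dots)$ gives
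\[
|\Phi_z(a)-\Phi_z(a')|\le\sqrt\chi\,|\pi(a)-\pi(a')| .
\]
Similarly, $\pi(a(y))=(\ip{e_1}{S(y)},\min_{|t|\le C_\sigma}\|S(y)-te_1\|)$. Apply Lemma \ref{lem:ulln} to $b\,\sigma(w\cdot y_0+\zeta\cdot a)$, and its square-root form to $(\sigma(w\cdot y_0+\zeta\cdot a)-tb)^2$. The bounds are uniform in $(a,t)$, so we may insert the random vector $a(y^{(1)})$. With \eqref{eq:basic} and \eqref{eq:rep}, this yields
\[
\pi(a(y))=\Phi_{y_0}(a(y^{(1)}))+\tO(\eta_N).
\]
The vectors $\bar a(y)$ satisfy the same recursion without error. Summing a geometric series gives $|\pi(a(y))-\pi(\bar a(y))|\lessapprox\eta_N$, which includes the first claim.

The other two quantities vanish if $y$ or $y'$ is empty. Otherwise, let $V_\phi$ be as in Lemma \ref{lem:price}, with $z=y_0$ and $z'=y_0'$. Lemma \ref{lem:ulln} and \eqref{eq:rep} give
\[
\ip{S(y)}{S(y')}=V_\sigma\big(a(y^{(1)}),a(y'^{(1)})\big)+\tO(\eta_N),
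\]
while $\Sigma(y,y')=V_\sigma(\bar a(y^{(1)}),\bar a(y'^{(1)}))$. By Lemma \ref{lem:price}, the error $\mathcal E(y,y')=|\ip{S(y)}{S(y')}-\Sigma(y,y')|$ satisfies
\[
\mathcal E(y,y')\le\chi\,\mathcal E(y^{(1)},y'^{(1)})+\tO(\eta_N).
\]
This proves the second claim. One more application of the two lemmas, with $\phi=\sigma'$, proves the third.
\end{proof}

\subsection{Products of random matrices}

We use the following form of \cite[Theorem 2.1]{BBvH}. Let $\Xi=\Xi_0+\sum_i\xi_i\Xi_i$, where the $\Xi_i$ are deterministic self-adjoint matrices of size $n\ge2$ and the $\xi_i$ are independent standard Gaussians. Let $\Xi_{\rm free}=\Xi_0\otimes1+\sum_i\Xi_i\otimes s_i$, where $(s_i)$ is a free semicircular family. (In this subsection $\otimes$ is the usual tensor product.) Let $\mathsf s^2=\|\sum_{i\ge1}\Xi_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $\Xi$. Then for $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $\Xi$ is within distance
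\begin{equation}\label{eq:bbvh}
\sC\big(\sqrt{\mathsf v\mathsf s}\,(\log n)^{3/4}+\mathsf vt\big)
\end{equation}
of the spectrum of $\Xi_{\rm free}$, where $\sC$ is universal.

\begin{lemma}\label{lem:product}
Let $m\ge1$, $M\ge\max\{1,g\}$ and $\gamma\in(0,1)$. There are $\cc_0>0$ and $N_0$, depending only on $m,M,\gamma$, such that the following holds for $N\ge N_0$. Let $P$ be an orthogonal projection of rank at most $\sqrt N$, let $F=FP$, and let $D_1,\dots,D_m$ be diagonal. Suppose that these matrices are deterministic, have norm at most $M$, and satisfy
\begin{equation}\label{eq:hyp}
\|D_jF\|\le\gamma,\qquad g\|D_j\|_2\le\gamma .
\end{equation}
Put $\mathsf A=F+gN^{-1/2}GP^\perp$. Then, with probability at least $1-e^{-\cc_0N}$,
\[
\|D_1\mathsf A\cdots D_m\mathsf A\|\le2(m+2)^2M^2\gamma^{m-1}.
\]
\end{lemma}

\begin{proof}
\emph{The free model.} Realise the semicircular variables on the full Fock space as $s_{ab}=l_{ab}+l_{ab}^*$, where the $l_{ab}$ are isometries with orthogonal ranges. With matrix units $\mathsf E_{ab}$, put
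\[
U=N^{-1/2}\sum_{a,b}\mathsf E_{ab}\otimes l_{ab},\qquad V=N^{-1/2}\sum_{a,b}\mathsf E_{ab}\otimes l_{ab}^* .
\]
For a real matrix $Q$, identified with $Q\otimes1$, direct multiplication gives
\[
U^*QU=VQV^*=(\tr Q)I,\qquad VQU=Q^\top/N .
\]
In particular $\|QU\|=\|VQ\|=\|Q\|_2$. The free model of $\mathsf A$ is $\mathsf L+\mathsf R$, where $\mathsf L=F+gUP^\perp$ and $\mathsf R=gVP^\perp$. Since $\|F\|_2\le MN^{-1/4}$,
\[
(D_j\mathsf L)^*(D_j\mathsf L)=F^\top D_j^2F+g^2\|D_j\|_2^2P^\perp+O(N^{-1/4}).
\]
The two main terms act on orthogonal subspaces. Together with the identities above, this gives
\[
\|D_j\mathsf L\|\le\gamma+o(1),\qquad\|\mathsf RD_j\|\le\gamma,\qquad\|\mathsf R\|\le M,\qquad\|\mathsf RD_j\mathsf L\|=o(1).
\]
Expand a product of $k\le m$ consecutive factors $D_j(\mathsf L+\mathsf R)$. Every word in which an $\mathsf R$ is followed by an $\mathsf L$ is $o(1)$. The remaining $k+1$ words have $i$ letters $\mathsf L$ followed by $k-i$ letters $\mathsf R$. For $i<k$, group such a word as
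\[
(D\mathsf L)\cdots(D\mathsf L)\,D\,(\mathsf RD)\cdots(\mathsf RD)\,\mathsf R .
\]
The product therefore has norm at most $(k+1)M^2\gamma^{k-1}+o(1)$.

\emph{Linearisation.} Let $\mathsf T$ be the $(m+1)\times(m+1)$ block matrix with $\gamma^{-1}D_j\mathsf A$ in position $(j,j+1)$ and zeros elsewhere. It is nilpotent, and each of its powers is supported on one block diagonal. For large $N$,
\[
\|(I-\mathsf T_{\rm free})^{-1}\|\le\sum_{k=0}^m\|\mathsf T_{\rm free}^k\|\le K:=(m+2)^2M^2/\gamma .
\]
Let $\Xi=\left(\begin{smallmatrix}0&I-\mathsf T\\(I-\mathsf T)^\top&0\end{smallmatrix}\right)$. The spectrum of $\Xi_{\rm free}$ avoids $(-1/K,1/K)$. The linear map $G\mapsto\Xi-\E\Xi$ has norm $O(N^{-1/2})$ for the unnormalised Frobenius norms. Hence $\mathsf v=O(N^{-1/2})$ and $\mathsf s^2\le2(m+1)N\mathsf v^2=O(1)$.

Take $t=\sqrt{\cc_0N}$ with $\cc_0$ small. Then \eqref{eq:bbvh} is at most $1/(2K)$ for large $N$, so $\|(I-\mathsf T)^{-1}\|\le2K$ with the stated probability. The upper right block of $(I-\mathsf T)^{-1}$ is $\gamma^{-m}D_1\mathsf A\cdots D_m\mathsf A$.
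\end{proof}

\subsection{Stability along all histories}

Call a pair $(\tilde D,\tilde A)$ \emph{$r$-close to $x$} if $\tilde D$ is diagonal and
\[
\|\tilde D\|\le C_{\sigma'},\qquad\|\tilde D-D(x)\|_2\le r,\qquad\|\tilde A-A\|\le r .
\]
A small fraction of the entries of $\tilde D$ may thus be far from those of $D(x)$. For $H,H'\in\R^N$, the \emph{secant} is $D[H,H']=\operatorname{diag}\int_0^1\sigma'(H+t(H'-H))\,dt$. It satisfies $\sigma(H')-\sigma(H)=D[H,H'](H'-H)$, and it is within $C_{\sigma''}\|H'-H\|$ of $\operatorname{diag}\sigma'(H)$ in $\|\cdot\|_2$.

\begin{proposition}\label{prop:stable}
There are $r>0$ and $\rho\in(\sqrt\chi,1)$ such that, w.o.p., either $\|W\|>N^p$ or the following holds. For all $x\in\XX_f$, all $k\ge1$, and all pairs $(\tilde D_j,\tilde A_j)$ that are $r$-close to $x^{(j)}$,
\begin{equation}\label{eq:stable}
\|\tilde D_0\tilde A_0\cdots\tilde D_{k-1}\tilde A_{k-1}\|\lesssim\rho^k,\qquad\|S(x)-S(x_{<k})\|\lesssim\rho^k .
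\end{equation}
\end{proposition}

\begin{proof}
Fix $\gamma\in(\sqrt\chi,1)$. Let $M\ge2$ bound $g$, $C_{\sigma'}$ and, w.o.p., $\|A\|$ and $\|\bar A\|$. Choose $m$ with $2(m+2)^2M^2\gamma^{m-1}\le1/4$, and let $\cc_0$ be given by Lemma \ref{lem:product}. Choose $\vartheta>0$ such that changing each of $2m$ factors of norm at most $M$ by at most $\vartheta$ changes their product by at most $1/4$.

\emph{Step 1: histories of bounded length.} We find $r_0>0$, \emph{independent of $L$}, with the following property. For each fixed $L$, w.o.p., either $\|W\|>N^p$ or
\begin{equation}\label{eq:block}
\|\tilde D_0\tilde A_0\cdots\tilde D_{m-1}\tilde A_{m-1}\|\le1/2
\end{equation}
whenever $\ell(x)\le L+m$ and $(\tilde D_j,\tilde A_j)$ is $r_0$-close to $x^{(j)}$ for $j<m$.

First fix one such $x$, and use the construction of Subsection \ref{SS:lln} with $F=\bar AP$. For diagonal $\tilde D$ we have $\|\tilde DF\|=\sup_{|v|\le1}\|\tilde D\bZ v\|$. Lemma \ref{lem:ulln} gives w.o.p.
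\[
\sup_{|v|\le1}\frac1N\sum_i\big((\bZ v)^i\big)^4\le3(\nu^2+g^2)^2+1 .
\]
By the Cauchy--Schwarz inequality, every diagonal $Q$ with $\|Q\|\le2C_{\sigma'}$ then satisfies
\begin{equation}\label{eq:sparse}
\|QF\|^2\le\sC\|Q\|_2,
\end{equation}
with $\sC$ independent of $L$.

For a nonempty shift $y$ of $x$, let $D^\circ=\operatorname{diag}\sigma'(Wy_0+\bZ a(y^{(1)}))$. For $y=\emptyset$, let $D^\circ=0$. By \eqref{eq:rep}, $\|D^\circ-D(y)\|_2=o(1)$. By Lemma \ref{lem:ulln}, Assumption \ref{as:chi} and \eqref{eq:gchi}, w.o.p.
\[
\|D^\circ F\|^2\le\chi+o(1),\qquad g^2\|D^\circ\|_2^2\le\chi+o(1).
\]
Apply \eqref{eq:sparse} to $\tilde D-D^\circ$. If $r_0$ is small enough, independently of $L$, then every $\tilde D$ from a pair that is $2r_0$-close to $y$ satisfies \eqref{eq:hyp}. The event that this holds for all $y$, and that $\|F\|\le M$, is $\cG_n$-measurable.

Round each entry of $\tilde D-D(y)$ towards zero to a multiple of $\vartheta$. This changes $\tilde D$ by at most $\vartheta$ in operator norm and preserves $2r_0$-closeness. At most $4r_0^2N/\vartheta^2$ rounded differences are nonzero. The rounded $m$-tuples thus form a $\cG_n$-measurable family of size at most
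\[
\bigg[\sum_{k\le4r_0^2N/\vartheta^2}\binom Nk\Big(1+\frac{4C_{\sigma'}}\vartheta\Big)^k\bigg]^m\le e^{\cc_0N/2},
\]
provided $r_0\le\vartheta/4$ is small enough, again independently of $L$.

Condition on $\cG_n$ and use \eqref{eq:split}, Lemma \ref{lem:product} and a union bound. W.o.p., all products formed from a rounded tuple and $\bar A$ have norm at most $1/4$. Since $\|\tilde A_j-\bar A\|\le2r_0+\|R\|\le\vartheta$, we obtain \eqref{eq:block} for this $x$ with radius $2r_0$.

Finally, suppose $\|W\|\le N^p$. On histories of a given length at most $L+m$, the maps $S$ and $D$ are $\sC_LN^p$-Lipschitz in $\|\cdot\|$ and $\|\cdot\|_2$ respectively. A union bound over a net of polynomial size completes Step 1.

\emph{Step 2: all histories.} Choose $r_1>0$ with $C_{\sigma''}M^{2m}r_1\le r_0/2$, and then $L$ with $C_\sigma\chi^{L/2}\le r_1/4$. By \eqref{eq:mffade}, Lemma \ref{lem:forward} and the same net, we may assume that
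\begin{equation}\label{eq:short}
\|S(y)-S(y_{<L})\|\le r_1/2\qquad\text{whenever }\ell(y)\le L+m .
\end{equation}
We prove by induction on $\ell(x)$ that
\begin{equation}\label{eq:shadow}
\|S(x)-S(x_{<L})\|\le r_1\qquad\text{for all }x\in\XX_f .
\end{equation}
Let $\ell(x)>L+m$ and $y=x_{<L+m}$. Since $y^{(m)}=(x^{(m)})_{<L}$, the induction hypothesis gives $\|S(x^{(m)})-S(y^{(m)})\|\le r_1$. The last $m$ inputs agree, so
\begin{equation}\label{eq:near}
\|H(x^{(j)})-H(y^{(j)})\|\le M^{2m}r_1\qquad(j<m).
\end{equation}
Let $\tilde D_j=D[H(y^{(j)}),H(x^{(j)})]$. The pair $(\tilde D_j,A)$ is $r_0$-close to $y^{(j)}$, and
\[
S(x)-S(y)=\tilde D_0A\cdots\tilde D_{m-1}A\,\big(S(x^{(m)})-S(y^{(m)})\big).
\]
By \eqref{eq:block}, $\|S(x)-S(y)\|\le r_1/2$. Together with \eqref{eq:short}, this proves \eqref{eq:shadow}.

Put $r=r_0/2$ and $\rho=\max\{2^{-1/m},\gamma\}$. By \eqref{eq:near}, a pair that is $r$-close to $x^{(j)}$, with $j<m$, is $r_0$-close to $y^{(j)}$. So \eqref{eq:block} holds with radius $r$ for every $x\in\XX_f$. Splitting a product into blocks of length $m$ gives the first bound in \eqref{eq:stable}.

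For the second bound we may assume $\ell(x)>k>L$. If $j<k-L$, then $x^{(j+1)}$ and $(x_{<k})^{(j+1)}$ have the same truncation to length $L$. By \eqref{eq:shadow} their states differ by at most $2r_1$. The corresponding secant at lag $j$, paired with $A$, is therefore $r$-close to $x^{(j)}$. Apply the first bound to these $k-L$ factors.
\end{proof}

\subsection{The backward pass}\label{SS:backward}

From now on $\rho$ is the constant of Proposition \ref{prop:stable}. By \eqref{eq:gchi} and the Cauchy--Schwarz inequality, $|g^2\dot\Sigma|\le\chi\le\rho^2$. Also $d_\rho(x^{(i)},y^{(i)})\le\rho^{-i}d_\rho(x,y)$. Lemma \ref{lem:fixed} therefore gives
\begin{equation}\label{eq:Pi}
|\Pi_j|\lesssim\rho^{2j},\qquad|\Pi_j(x,x')-\Pi_j(y,x')|\lesssim\rho^jd_\rho(x,y).
\end{equation}

\begin{proposition}\label{prop:good}
There is an event $\Omega_N$, of probability at least $1-N^{-p}$, on which $\|W\|\le N^p$, the bounds \eqref{eq:basic} and \eqref{eq:stable} hold, and, for all $x,x'\in\XX_f$,
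\begin{gather}
|\ip{S(x)}{S(x')}-\Sigma(x,x')|+|\ip{e_1}{S(x)}-\E[b\bar S(x)]|\lessapprox\eta_N,\label{eq:good1}\\
|\ip C{S(x)}|+\sum_j|\ip\one{\delta_j(x)}|\lessapprox N^{-1/2},\qquad\sum_j|J_j(x)^\top C|_\infty\lessapprox1,\label{eq:good2}\\
\sum_{j,l}\big|\ip{\delta_j(x)}{\delta_l(x')}-1_{\{j=l\}}\Pi_j(x,x')\big|\lessapprox\eta_N .\label{eq:good3}
\end{gather}
\end{proposition}

\begin{proof}
Markov's inequality gives $\mathbb P(\|W\|>N^p)\lesssim N^{-2p}$. We work on the event where $\|W\|\le N^p$ and \eqref{eq:basic} and \eqref{eq:stable} hold. There $\|J_j(x)\|+\|\delta_j(x)\|\lesssim\rho^j$.

\emph{Reduction to a net.} The derivative of $S(x)$ in $x_j$ is $J_j(x)D(x^{(j)})W$. Since $\X$ is convex, this and the second bound in \eqref{eq:stable} give
\begin{equation}\label{eq:lip}
\|S(x)-S(y)\|\lesssim N^pd_\rho(x,y)\qquad(x,y\in\XX_f).
\end{equation}
Hence $\|D(x^{(i)})-D(y^{(i)})\|\lesssim N^{p+1/2}\rho^{-i}d_\rho(x,y)$. By telescoping, $J_j^\top C$ and $\delta_j$ are $O(N^{p+1})$-Lipschitz in $|\cdot|_\infty$, uniformly in $j$. In each of the sums above, the terms with an index larger than $\sC\log N$ contribute at most $1/N$. It therefore suffices to bound the individual terms on an $N^{-p-2}$-net. This net has $\exp(O(\log^2N))$ points, so we need only bounds that hold w.o.p.\ for fixed $x,x'$ of length $O(\log N)$. Lemma \ref{lem:forward} now gives \eqref{eq:good1}.

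\emph{Terms linear in $C$.} If $v$ is independent of $C$, then w.o.p.
\begin{equation}\label{eq:subg}
|\ip vC|\lessapprox N^{-1/2}\|v\| .
\end{equation}
Apply this to $S(x)$, to $J_j(x)D(x^{(j)})\one$, and to $N$ times each column of $J_j(x)$. This proves \eqref{eq:good2}.

\emph{Overlaps.} Use the construction of Subsection \ref{SS:lln}. Let $\delta$ be one of the vectors $\delta_j(x),\delta_l(x')$. By \eqref{eq:split},
\[
A^\top\delta=gN^{-1/2}\tilde G^\top\delta+P\big(\bar A-gN^{-1/2}\tilde G\big)^\top\delta+R^\top\delta .
\]
For $\delta=\delta_j(x)$, the coordinate of the middle term along $e_i$ is $\ip vC$, where $v=J_j(x)D(x^{(j)})(\bar A-gN^{-1/2}\tilde G)e_i$. This vector is independent of $C$, and w.o.p.\ $\|v\|\lesssim1$. The same applies to $x'$. By \eqref{eq:subg},
\begin{equation}\label{eq:gradind}
\|A^\top\delta-gN^{-1/2}\tilde G^\top\delta\|\lessapprox\eta_N .
\end{equation}

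The vector $\delta_0(x)$ is $\cG_n$-measurable. By \eqref{eq:split}, $\delta_{j+1}(x)=D(x^{(j+1)})A^\top\delta_j(x)$ is determined by $\cG_n$, $\delta_j(x)$ and $\tilde G^\top\delta_j(x)$, and likewise for $x'$. We may therefore orthonormalise the backward vectors in order of increasing lag, and apply Lemma \ref{lem:cond} to $\tilde G^\top$ with initial $\sigma$-field $\cG_n$. This gives $O(\log N)$ orthonormal vectors $\tilde e_i$ whose span contains every $\delta$, and standard Gaussian vectors $\tilde\xi_i$, independent of each other and of $\cG_n$, such that
\[
N^{-1/2}\tilde G^\top\delta=\sum_i\ip{\tilde e_i}\delta\,\tilde\xi_i .
\]
Each matrix $Q=D(x^{(j)})D(x'^{(l)})$ is $\cG_n$-measurable and independent of $C$. By Bernstein's inequality, w.o.p.\ the quantities
\[
\ip{\tilde\xi_i}{Q\tilde\xi_{i'}}-1_{\{i=i'\}}\tr Q,\qquad\ip{\tilde\xi_i}{QC},\qquad\ip C{QC}-\mu_{c^2}\tr Q
\]
are all $\tO(N^{-1/2})$. Write $q_{j,l}=\ip{\delta_j(x)}{\delta_l(x')}$. With \eqref{eq:gradind} and Lemma \ref{lem:forward}, these estimates give
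\begin{gather*}
q_{0,0}=\mu_{c^2}\dot\Sigma(x,x')+\tO(\eta_N),\qquad |q_{j+1,0}|+|q_{0,l+1}|\lessapprox\eta_N,\\
q_{j+1,l+1}=g^2\dot\Sigma(x^{(j+1)},x'^{(l+1)})\,q_{j,l}+\tO(\eta_N).
\end{gather*}
Since $|g^2\dot\Sigma|\le\chi<1$, iteration proves \eqref{eq:good3}.
\end{proof}

Proposition \ref{prop:memory} follows from \eqref{eq:stable}, \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:lip}, because $f_0^N(x)=\epsilon^{-1}\ip C{S(x)}$.

\section{Proof of Convergence}\label{S:training}

After checking that the limit is well posed, we linearise the network around its initialisation. We then derive an approximate kernel recursion for the outputs and control it with the energy inequality of Appendix \ref{A:energy}. These steps are deterministic on $\Omega_N$. The law of the data enters only in the averaging argument of Subsection \ref{SS:averaging}.

\subsection{Well-posedness of the limit ODE}\label{SS:wellposed}

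The kernel $\K$ is a sum of products of positive semidefinite kernels, so it is positive semidefinite. By \eqref{eq:Pi} and Lemma \ref{lem:fixed}, it is bounded and $d_\rho$-Lipschitz, uniformly in $\tau$. Thus \eqref{eq:ode} is a bounded affine equation in $C(\XX)$, and also in $L^2(\mu)$, and has a unique global solution.

Let $\mathsf K$ be the nonnegative integral operator on $L^2(\mu)$ with kernel $\K$. Then
\begin{equation}\label{eq:semigroup}
f_t[f_0]-y=e^{-\alpha t\mathsf K}(f_0-y).
\end{equation}
Hence the loss is non-increasing. By \eqref{eq:ode}, the supremum norm and the Lipschitz constant of $\frac d{dt}f_t[f_0]$ are then $\lesssim1+\|f_0\|_\infty$.

\subsection{Linearisation}

Let $x\in\XX_f$ have length $\ell\ge1$. A \emph{perturbed run} on $x$ is given by $\tilde S_\ell=0$ and, for $j<\ell$,
\begin{gather*}
\tilde H_j=(W+\Delta W_j)x_j+(A+\Delta A_j)\tilde S_{j+1},\qquad\tilde S_j=\sigma(\tilde H_j),\qquad\tilde D_j=\operatorname{diag}\sigma'(\tilde H_j),\\
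\tilde\delta_0=\tilde D_0(C+\Delta C),\qquad\tilde\delta_j=\tilde D_j(A+\Delta A_0)^\top\tilde\delta_{j-1}\quad(j\ge1).
\end{gather*}
In the next lemma, $H_j,S_j,D_j$ stand for $H,S,D$ evaluated at $x^{(j)}$, and $J_j,\delta_j$ are evaluated at $x$.

\begin{lemma}\label{lem:lin}
There is $\Delta_*>0$ such that the following holds on $\Omega_N$. If $\Delta C$ and all the $\Delta W_j,\Delta A_j$ have norm at most $\Delta\le\Delta_*$, then
\begin{equation}\label{eq:pert}
\|\tilde H_j-H_j\|+\|\tilde S_j-S_j\|\lesssim\Delta,\qquad\|\tilde\delta_j\|\lesssim\rho^j,\qquad\sum_j\|\tilde\delta_j-\delta_j\|\lessapprox\Delta,
\end{equation}
and
\begin{equation}\label{eq:taylor}
\ip{C+\Delta C}{\tilde S_0}=\ip{C+\Delta C}{S_0}+\sum_j\ip{\delta_j}{\Delta W_jx_j+\Delta A_jS_{j+1}}+\tO(\Delta^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_j=\Delta W_jx_j+\Delta A_j\tilde S_{j+1}$, so that $\|\omega_j\|\lesssim\Delta$. Let $D_j'=D[H_j,\tilde H_j]$. Since $\tilde H_j-H_j=\omega_j+A(\tilde S_{j+1}-S_{j+1})$,
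\[
\tilde H_j-H_j=\omega_j+\sum_{i>j}AD'_{j+1}\cdots AD_i'\,\omega_i .
\]
If $(D_i',A)$ is $r$-close to $x^{(i)}$ for all $i>j$, then \eqref{eq:stable} gives $\|\tilde H_j-H_j\|\le\sC_1\Delta$ for a fixed constant $\sC_1$. Choose $\Delta_*\le r$ with $C_{\sigma''}\sC_1\Delta_*\le r$. Then $(D_j',A)$ is $r$-close to $x^{(j)}$ as well. Downward induction on $j$ proves the first bound in \eqref{eq:pert}.

Let $\tilde A=A+\Delta A_0$. The pair $(\tilde D_j,\tilde A)$ is also $r$-close to $x^{(j)}$, so the transpose of \eqref{eq:stable} gives the second bound. For $j\ge1$,
\[
\tilde\delta_j-\delta_j=\tilde D_j\tilde A^\top(\tilde\delta_{j-1}-\delta_{j-1})+\tilde D_j\Delta A_0^\top\delta_{j-1}+(\tilde D_j-D_j)J_j^\top C .
\]
The last two terms have norm $\lesssim\Delta(\rho^j+|J_j^\top C|_\infty)$. The same bound, with $j=0$, holds for $\tilde\delta_0-\delta_0$. By \eqref{eq:stable}, a term created at lag $i$ reaches lag $j$ with a factor $O(\rho^{j-i})$. Summing and using \eqref{eq:good2} proves the third bound.

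Finally, write $\tilde S_j-S_j=D_j(\tilde H_j-H_j)+\omega_j'$. By Taylor's theorem, $N^{-1}\sum_i|(\omega_j')^i|\lesssim\Delta^2$. Iteration gives $\tilde S_0-S_0=\sum_jJ_j(D_j\omega_j+\omega_j')$. Therefore
\[
\Big|\ip C{\tilde S_0-S_0}-\sum_j\ip{\delta_j}{\omega_j}\Big|\lesssim\Delta^2\sum_j|J_j^\top C|_\infty\lessapprox\Delta^2 .
\]
Replacing $\tilde S_{j+1}$ by $S_{j+1}$ in $\omega_j$, and dropping $\ip{\Delta C}{\tilde S_0-S_0}$, costs $O(\Delta^2)$.
\end{proof}

\subsection{Pre-limit evolution}\label{SS:prelimit}

Let $\Lambda_k=N^{-1}\sum_{m<k}|E_m|$. The norm of a parameter increment is the sum of the norms of its three components.

\begin{lemma}\label{lem:prelimit}
There is $\cc_1>0$ such that the following holds on $\Omega_N$. If $\epsilon\Lambda_k\le\cc_1$, then $\|\theta_m-\theta_0\|\lesssim\epsilon\Lambda_k$ for $m\le k$, and
\begin{align}
\Big\|f_k^N-f_0^N+\frac\alpha N\sum_{m<k}E_m\K(\cdot,\bX_m)\Big\|_\infty&\lessapprox\epsilon\Lambda_k^2+\eta_N\Lambda_k,\label{eq:pre1}\\
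|\hat Y_k-f_k^N(\bX_k)|&\lessapprox\epsilon\Lambda_k^2+N^{-1}\max_{m<k}|E_m| .\label{eq:pre2}
\end{align}
\end{lemma}

\begin{proof}
The computation at step $m$ is a perturbed run on $\bX_m$, with
\[
\Delta C=C_m-C,\qquad\Delta W_j=W_{m-j}-W,\qquad\Delta A_j=A_{m-j}-A .
\]
While these have norm at most $\Delta_*$, \eqref{eq:pert} and \eqref{eq:update} give
\begin{equation}\label{eq:step}
\|\theta_{m+1}-\theta_m\|\lesssim\epsilon|E_m|/N .
\end{equation}
If $\cc_1$ is small, induction on $m$ proves \eqref{eq:step} for $m\le k$, and with it the first claim.

The value $f_k^N(x)$ comes from a perturbed run on $x$ with the constant perturbation $\theta_k-\theta_0$. Inserting \eqref{eq:update} into \eqref{eq:taylor} gives
\[
f_k^N(x)=f_0^N(x)-\frac\alpha N\sum_{m<k}E_m\hat K_m(x)+\tO(\epsilon\Lambda_k^2),
\]
where, with $l$ ranging over $0\le l<\min\{\tau,m+1\}$,
\begin{align*}
\hat K_m(x)={}&\ip{S(x)}{\hat S_{m+1}}+\sum_{j,l}\ip{\delta_j(x)}{\hat\delta_{m,l}}\Big[x_j\cdot X_{m-l}+\kappa_N\ip{S(x^{(j+1)})}{\hat S_{m-l}}\Big]\\
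&+\sum_j\ip{\delta_j(x)}\one\ip{v_m}{S(x^{(j+1)})} .
\end{align*}
The last sum is $\tO(N^{-1/2})$ by \eqref{eq:good2}. By \eqref{eq:pert}, we may replace $\hat S_{m+1}$, $\hat S_{m-l}$ and $\hat\delta_{m,l}$ by $S(\bX_m)$, $S(\bX_m^{(l+1)})$ and $\delta_l(\bX_m)$, at a total cost of $\tO(\epsilon\Lambda_k)$. Now \eqref{eq:good1}, \eqref{eq:good3} and $|\kappa_N-\kappa|\le\eta_N$ give
\[
\hat K_m(x)=\K(x,\bX_m)+\tO(\epsilon\Lambda_k+\eta_N).
\]
This proves \eqref{eq:pre1}.

For \eqref{eq:pre2}, apply \eqref{eq:taylor} to the runs that produce $\hat Y_k$ and $f_k^N(\bX_k)$. The linear terms of the two outputs differ by $\lesssim\epsilon^{-1}\sum_j\rho^j\|\theta_k-\theta_{k-j}\|$, which is bounded using \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Put $M=1+C_y+\|f_0^N\|_\infty$, so that $M\lessapprox1$. We show by induction that
\begin{equation}\label{eq:boot}
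\sum_{m<k}E_m^2\le4M^2k\qquad(k\le NT+1).
\end{equation}
Suppose this holds for some $k\le NT$. Then $\Lambda_k\le2MT$ and $\max_{m<k}|E_m|\le2M\sqrt{NT}$. Since $\Err(N,T)\le1$ and $\sC_*$ is large, Lemma \ref{lem:prelimit} applies at all times $m\le k$. Using $N^{-1/2}\le\epsilon$, we get
\begin{equation}\label{eq:triang}
E_m+\frac\alpha N\sum_{l<m}\K(\bX_m,\bX_l)E_l=f_0^N(\bX_m)-Y_m+\mathfrak e_m,\qquad|\mathfrak e_m|\lessapprox T^2(\epsilon+\eta_N).
\end{equation}
In particular $|\mathfrak e_m|\le1$, so the right side is at most $M$ in absolute value. Lemma \ref{lem:energy} gives \eqref{eq:boot} for $k+1$.

The residuals $\bar E_m=\varphi_m(\bX_m)-Y_m$ of \eqref{eq:lms} satisfy \eqref{eq:triang} with $\mathfrak e_m=0$. Apply Lemma \ref{lem:energy} to $E_m-\bar E_m$, and then the Cauchy--Schwarz inequality:
\[
\frac1N\sum_{m<k}|E_m-\bar E_m|\le2T\max_{m<k}|\mathfrak e_m|\lessapprox T^3(\epsilon+\eta_N)\qquad(k\le NT).
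\]
Since $\varphi_k=f_0^N-\frac\alpha N\sum_{m<k}\bar E_m\K(\cdot,\bX_m)$, the theorem follows from \eqref{eq:pre1} and \eqref{eq:pre2}.
\end{proof}

\subsection{Averaging over the data}\label{SS:averaging}

\begin{lemma}\label{lem:avg}
Let $1\le T\le N$. For $t\le T$, let $F_t$ be a deterministic map from $\XX\times[-C_y,C_y]$ to a separable Hilbert space. Suppose that $F$ is bounded by $a$, is $a$-Lipschitz in $t$, and is $\frac12$-H\"older in $(x,y)$ with constant $aN^{p+1}$. Put
\[
U_k=\frac1N\sum_{m<k}F_{m/N}(\bX_m,Y_m)-\int_0^{k/N}\!\!\int F_t\,d\mu\,dt .
\]
Under Assumption \ref{as:mix}, $\max_{k\le NT}\E\|U_k\|^2\lesssim a^2T(\log N)/N$. If instead the data are stationary and ergodic, and $F$ and $T$ do not depend on $N$, then $\max_{k\le NT}\E\|U_k\|^2\to0$.
\end{lemma}

\begin{proof}
Let $\phi_m=F_{m/N}(\bX_m,Y_m)-\int F_{m/N}\,d\mu$. Then $U_k$ is within $aT/N$ of $N^{-1}\sum_{m<k}\phi_m$. An optimal coupling and Jensen's inequality give
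\[
\|\E[\phi_{m+l}\mid\mathcal F_m]\|\lesssim a\min\{1,N^{p+1}q^{l/2}\}.
\]
The sum of the right side over $l$ is $O(a\log N)$. Expanding $\E\|\sum_m\phi_m\|^2$ proves the first claim.

In the ergodic case, replace $\bX_m$ by the infinite past, which is at distance $O(\rho^m)$. This changes $U_k$ by $O(1/N)$. Split the sum into blocks of fixed length $n$, freeze $t$ on each block, and discard the last incomplete block. This costs $O(n/N)$. By the mean ergodic theorem, the centred block averages tend to zero in $L^2$ as $n\to\infty$. The convergence is uniform in $t\le T$ because $F$ is Lipschitz in $t$. Let $N\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix initial parameters in $\Omega_N$. Let $f_0$ be either $f_0^N$ or $0$, and put $f_t=f_t[f_0]$. Let $\cH$ be the reproducing kernel Hilbert space of $\K$. Then $\|\cdot\|_\infty\lesssim\|\cdot\|_\cH$, and $x\mapsto\K(\cdot,x)$ is $\frac12$-H\"older into $\cH$. By Subsection \ref{SS:wellposed} and Proposition \ref{prop:memory},
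\[
F_t(x,y)=\alpha\big(f_t(x)-y\big)\K(\cdot,x)
\]
satisfies the hypotheses of Lemma \ref{lem:avg} with $a\lessapprox T$. Put $z_m=\varphi_m(\bX_m)-f_{m/N}(\bX_m)$. Equations \eqref{eq:lms} and \eqref{eq:ode} give
\[
\varphi_k-f_{k/N}+\frac\alpha N\sum_{m<k}z_m\K(\cdot,\bX_m)=f_0^N-f_0-U_k .
\]
Evaluating at $\bX_k$ gives a system for $(z_k)$ to which Lemma \ref{lem:energy} applies. Inserting the resulting bound back into the identity yields, for $k\le NT$,
\[
\E_{\rm d}\|\varphi_k-f_{k/N}\|_\infty\lesssim T\Big(\|f_0^N-f_0\|_\infty+\max_{m\le NT}\big(\E_{\rm d}\|U_m\|_\cH^2\big)^{1/2}\Big).
\]
Under Assumption \ref{as:mix}, the contribution of $U$ is $\tO(T^{5/2}N^{-1/2})$. Also $\|f_t-f_{\lfloor Nt\rfloor/N}\|_\infty\lessapprox1/N$. With Theorem \ref{thm:path}, the choice $f_0=f_0^N$ proves (a). The choice $f_0=0$ proves (b) and the statement for ergodic data.

For (c), condition on a value of $(W,A)$ for which \eqref{eq:good1} and \eqref{eq:lip} hold. Then $S$ extends continuously to $\XX$, and $f_0^N=N^{-1/2}\sum_iC^iS^i(\cdot)$ with $|S^i|\le C_\sigma$. Its covariance converges uniformly to $\mu_{c^2}\Sigma$. By Lindeberg's theorem, $\int f_0^N\psi\,d\mu$ converges in law to $\int\mathsf G\psi\,d\mu$ for every $\psi\in L^2(\mu)$. The second moments of these variables converge, and so does the second moment of $\|f_0^N\|_{L^2(\mu)}$. Hence the tails of $f_0^N$ in an orthonormal basis are uniformly small in mean square, and $f_0^N$ converges in law to $\mathsf G$ in $L^2(\mu)$. The solution map is continuous by \eqref{eq:semigroup}.
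\end{proof}

\subsection{The optimal rate for tied rows}\label{SS:tied}

\begin{proof}[Proof of Corollary \ref{cor:tied}]
In this proof constants may depend on $T$. Examples \ref{ex:data} and \ref{ex:chi} show that the setting of \cite{LSS} is included. On $\Omega_N$, \eqref{eq:boot} and \eqref{eq:triang} give $|E_k|\lessapprox1$ for $k\le NT$. The clipping of \cite{LSS} acts only on outputs larger than a positive power of $N$, so it is never active on $\Omega_N$.

\emph{Upper bound.} Let $\|h\|_{C^2}\le1$. With or without clipping, we always have $\|C_{k+1}\|\le(1+\sC/N)\|C_k\|+\sC/N$. Hence $|\Gamma_k^N(h)|\lesssim N^{1-\beta}$, and the complement of $\Omega_N$ contributes $O(N^{-\beta})=O(\epsilon)$ to the expectation.

On $\Omega_N$, each $C_k^i$ and each $W_k^i$ moves by $\tO(\epsilon/N)$ per step. We have $\hat H_k^i=W_k^i\cdot X_k+\hat u_k$, where $\hat u_k=N^{-1}\sum_jB_k^j\hat S_k^j$. Lemmas \ref{lem:lin} and \ref{lem:prelimit}, with \eqref{eq:basic} and \eqref{eq:good1}, give $\hat u_k=u(\bX_k)+\tO(\epsilon)$. By Taylor's theorem,
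\begin{equation}\label{eq:Gamma}
\Gamma_{k+1}^N(h)-\Gamma_k^N(h)=-\frac\alpha NE_k\Psi_k+\tO(\epsilon N^{-2}),\qquad\Psi_k=\frac1N\sum_i\psi(C_k^i,W_k^i,X_k,\hat u_k),
\end{equation}
where
\[
\psi(c,w,z,u)=h(w)\sigma(w\cdot z+u)+c^2\sigma'(w\cdot z+u)\,\nabla h(w)\cdot z .
\]
Replacing $(C_k^i,W_k^i,\hat u_k)$ by $(C_0^i,W_0^i,u(\bX_k))$ changes $\Psi_k$ by $\tO(\epsilon)$. Given the data, the resulting average has mean $\K_\lambda(h,\varsigma_{\bX_k})$ and variance $O(1/N)$. By Theorems \ref{thm:path} and \ref{thm:main}(a), we may also replace $E_k$ by $f_{k/N}[f_0^N](\bX_k)-Y_k$, at a mean cost of $\tO(\epsilon)$.

Now sum \eqref{eq:Gamma} and apply Lemma \ref{lem:avg}, conditionally on the initial parameters, to $F_t=(f_t[f_0^N](x)-y)\K_\lambda(h,\varsigma_x)$. Up to an error whose mean size on $\Omega_N$ is $\tO(\epsilon)$,
\[
\Gamma^N_{\lfloor Nt\rfloor}(h)=\Gamma_0^N(h)-\alpha\int_0^t\!\!\int\big(f_s[f_0^N](x)-y\big)\K_\lambda(h,\varsigma_x)\,d\mu\,ds .
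\]
By \eqref{eq:semigroup}, the right side differs from $\Gamma_t(h)$ by $\lesssim|\Gamma_0^N(h)|+\|f_0^N\|_{L^2(\mu)}$. The $C_0^i$ are centred and independent of each other and of $(W,A)$. So both terms, restricted to $\Omega_N$, have second moment $O(N^{1-2\beta})$.

\emph{Lower bound.} Take $d=1$, $X_k=Y_k=1$ and the logistic activation. Let $W_0^i$ and $B_0^i$ be uniform on $[0,1]$. Let $C_0^i$ be bounded and centred, with a density and with third moment $\mu_{c^3}\ne0$. The hypotheses of \cite{LSS} hold. The measure $\mu$ is the point mass at $(x_*,1)$, where $x_*=(1,1,\dots)$. Put $u_*=u(x_*)$ and $\varsigma(w)=\sigma(w+u_*)$. For smooth $h$ define
\[
I_1=\int_0^1(h\varsigma+\mu_{c^2}h'\varsigma'),\qquad I_2=\int_0^1(h\varsigma'+\mu_{c^2}h'\varsigma''),\qquad I_3=\int_0^1\varsigma'\,(h'\varsigma')' .
\]
The functionals $I_1,I_2$ are continuous in the $H^1(0,1)$ norm. The functional $I_3=[h'\varsigma'^2]_0^1-\int_0^1h'\varsigma'\varsigma''$ is not, so it is not a linear combination of them. Choose $h\in C_c^\infty(\R)$ with $I_1=I_2=0$ and $I_3\ne0$. Then $\Gamma_t(h)=0$ for all $t$.

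Let $\Theta_k=-\frac\alpha N\sum_{m<k}E_m$. On $\Omega_N$ we have $\hat u_k-u_*=\tO(\epsilon+\rho^k)$. Summing the updates gives, uniformly in $i$,
\[
C_k^i=C_0^i+\epsilon\Theta_k\varsigma(W_0^i)+\tO(\epsilon^2),\qquad W_k^i=W_0^i+\epsilon\Theta_kC_0^i\varsigma'(W_0^i)+\tO(\epsilon^2).
\]
Expand $\Psi_k$ to first order around $(C_0^i,W_0^i,u_*)$. By Hoeffding's inequality, w.o.p.\ the averages over $i$ that occur are within $\tO(N^{-1/2})$ of their means. The means of $\psi$, $\partial_u\psi$ and $\varsigma\,\partial_c\psi+c\,\varsigma'\partial_w\psi$ are $I_1$, $I_2$ and $\mu_{c^3}I_3$. Hence
\[
\Psi_k=\epsilon\Theta_k\mu_{c^3}I_3+\tO(\epsilon^2+N^{-1/2}+\rho^k).
\]
Put $n=\lfloor NT\rfloor$ and sum \eqref{eq:Gamma}. Since $\beta>1/2$, with probability tending to one,
\[
\Gamma_n^N(h)-\Gamma_0^N(h)=\tfrac12\,\epsilon\,\Theta_n^2\,\mu_{c^3}I_3+o(\epsilon).
\]
By Theorems \ref{thm:path} and \ref{thm:main}(b), $\Theta_n\to\alpha\int_0^Te^{-\alpha t\K(x_*,x_*)}dt>0$ on $\Omega_N$. Thus $\E|\Gamma_n^N(h)|+\E|\Gamma_0^N(h)|\ge\cc N^{\beta-1}$. The central limit theorem also gives $\E|\Gamma_0^N(h)|\ge\cc N^{1/2-\beta}$, because $h$ does not vanish identically on $[0,1]$.
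\end{proof}

\subsection{Long training times}\label{SS:bayes}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Monotonicity was shown in Subsection \ref{SS:wellposed}. Since $\mathsf Ky=\mathsf Kf^*$, we have $f_t-f^*=e^{-\alpha t\mathsf K}(f_0-f^*)$. By the spectral theorem, $f_t\to f^*$ follows once $\mathsf K$ is injective on functions of $x$. The kernel $\K-\Sigma$ is positive semidefinite. So it suffices to prove that a finite signed measure $\varpi$ on $\X^{\mathbb N}$ vanishes if
\begin{equation}\label{eq:null}
\iint\Sigma(x,x')\,\varpi(dx)\,\varpi(dx')=0 .
\end{equation}

By \eqref{eq:gp}, condition \eqref{eq:null} means that almost surely
\begin{equation}\label{eq:null2}
\int\sigma\big(w\cdot x_0+\nu\bar m(x^{(1)})+gZ(x^{(1)})\big)\,\varpi(dx)=0 .
\end{equation}
The process $Z$ is Lipschitz in $L^2$, and $\XX$ has metric entropy $O(\log^2(1/t))$. By Dudley's theorem we may take $Z$ continuous. The support of its law in $C(\XX)$ is the closure of its Cameron--Martin space \cite{Bog}, which is
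\[
\cH_\Sigma=\{x\mapsto\E[s\bar S(x)]:s\in\mathbb L\}.
\]
This space contains $\bar m$. The left side of \eqref{eq:null2} is continuous in $(w,Z)$, so it vanishes on the support of their law. As $g>0$, we get $\int\sigma(v(x))\,\varpi(dx)=0$ for every $v$ in the linear space
\[
\mathcal V=\{x\mapsto a\cdot x_0+\phi(x^{(1)}):a\in\R^d,\ \phi\in\cH_\Sigma\}.
\]

By \cite[Theorem 5]{Hornik}, if $\sigma$ is bounded and non-constant, then a finite signed measure on $\R$ that annihilates all the functions $t\mapsto\sigma(at+a')$ is zero. Since $\mathcal V$ contains the constants, \eqref{eq:null} implies that the image of $\varpi$ under each $v\in\mathcal V$ is zero. Taking for $\varpi$ a difference of two point masses, we see in particular that $\bar S(x)\ne\bar S(x')$ whenever $\mathcal V$ separates $x$ and $x'$.

It follows by induction on the first index $j$ with $x_j\ne x_j'$ that $\mathcal V$ separates any two distinct points of $\X^{\mathbb N}$. For $j=0$, use the term $a\cdot x_0$. For $j\ge1$, the induction hypothesis gives $\bar S(x^{(1)})\ne\bar S(x'^{(1)})$, so some $\phi\in\cH_\Sigma$ separates the two shifts.

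By the Stone--Weierstrass theorem, the functions $e^{iv}$, $v\in\mathcal V$, span a dense subspace of $C(\X^{\mathbb N};\mathbb C)$. Under \eqref{eq:null} they all have $\varpi$-integral zero, so $\varpi=0$.

We turn to the finite network. By Theorem \ref{thm:main}(a), $\|f^N_{\lfloor NT_N\rfloor}-f_{T_N}[f_0^N]\|_\infty\to0$ in probability. On $\Omega_N$ the function $f_{T_N}[f_0^N]$ is $O(N^{p+1})$-Lipschitz, so replacing $x_{<N}$ by $x$ changes it by $O(N^{p+1}\rho^N)$. The sequence $f_0^N$ is tight in $L^2(\mu)$, by Proposition \ref{prop:memory} if $\beta>1/2$ and by Theorem \ref{thm:main}(c) if $\beta=1/2$. On functions of $x$, the contractions $e^{-\alpha t\mathsf K}$ tend to zero strongly, hence uniformly on compact sets. This completes the proof.
\end{proof}

\appendix

\section{Energy Inequality}\label{A:energy}

\begin{lemma}\label{lem:energy}
Let $(K_{ml})_{0\le m,l\le k}$ be symmetric and positive semidefinite, with $\alpha K_{mm}\le N$. If
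\[
z_m+\frac\alpha N\sum_{l<m}K_{ml}z_l=a_m\qquad(0\le m\le k),
\]
then $\sum_mz_m^2\le4\sum_ma_m^2$.
\end{lemma}

\begin{proof}
Multiply by $z_m$ and sum:
\[
|z||a|\ge z\cdot a=|z|^2+\frac\alpha{2N}\Big(z^\top Kz-\sum_mK_{mm}z_m^2\Big)\ge\frac12|z|^2 .\qedhere
\]
\end{proof}

\section{Gaussian and Empirical Estimates}

The first lemma is the conditioning principle of \cite{Bolt,BM}.

\begin{lemma}\label{lem:cond}
Let $G$ be an $N\times N$ standard Gaussian matrix independent of a $\sigma$-field $\cG_0$. Let $e_1,\dots,e_n$ be random vectors, orthonormal for $\ip\cdot\cdot$, and put $\xi_i=N^{-1/2}Ge_i$. Let $\cG_i$ be generated by $\cG_0$ and $\xi_1,\dots,\xi_i$, and suppose that $e_i$ is $\cG_{i-1}$-measurable.

Then the $\xi_i$ are independent $\mathcal N(0,I_N)$ vectors, independent of $\cG_0$. Moreover, let $P$ project onto the span of the $e_i$, and let $G'$ be a copy of $G$ independent of everything else. Then $\tilde G=GP^\perp+G'P$ is a standard Gaussian matrix independent of $\cG_n$.
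\end{lemma}

\begin{proof}
Let $P_i$ project onto the span of $e_1,\dots,e_i$. Suppose that, given $\cG_i$, the matrix $GP_i^\perp$ has the law of $G'P_i^\perp$. This is true for $i=0$. Given $\cG_i$, the vector $e_{i+1}$ is fixed and lies in the range of $P_i^\perp$. By rotation invariance, $\xi_{i+1}$ and $GP_{i+1}^\perp$ are then conditionally independent. The first is standard Gaussian and the second has the law of $G'P_{i+1}^\perp$. Both claims follow by induction.
\end{proof}

\begin{lemma}\label{lem:ulln}
Let $n=O(\log N)$, and let $\hat\E$ denote the average over $N$ independent copies of $(w,b,\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_n)$. Let $F_u(w,b,\zeta)$ be indexed by $u$ in a subset of the ball of radius $\sC$ in $\R^{2n}$. Suppose that $|F_u|$ and the Lipschitz constant of $u\mapsto F_u$ are at most $\sC(1+|\zeta|)^4$. Then w.o.p.
\[
\sup_u|\hat\E F_u-\E F_u|\lessapprox N^{-1/2}.
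\]
If $F_u\ge0$, then w.o.p.\ also $\sup_u|(\hat\E F_u)^{1/2}-(\E F_u)^{1/2}|\lessapprox N^{-1/2}$.
\end{lemma}

\begin{proof}
Multiply $F_u$ by the indicator of $\{|\zeta|\le\log^2N\}$. This changes $\E F_u$ by less than $1/N$, and w.o.p.\ it changes none of the $\hat\E F_u$. The new functions have size and Lipschitz constant $\tO(1)$, and variance $\tO(\E|F_u|)$. Apply Bernstein's inequality on a $1/N$-net of the index set, which has $\exp(O(\log^2N))$ points. For some $t=\tO(N^{-1/2})$ we obtain, w.o.p.,
\[
|\hat\E F_u-\E F_u|\le t\,(\E|F_u|)^{1/2}+t^2\qquad\text{for all }u .
\]
This proves the first claim. For the second, note that if $a,a'\ge0$ and $|a'-a|\le t\sqrt a+t^2$, then $|\sqrt{a'}-\sqrt a|\le2t$.
\end{proof}

\begin{lemma}\label{lem:price}
For $\phi\in\{\sigma,\sigma'\}$ and $z,z'\in\X$, let
\[
V_\phi(a,a')=\E\big[\phi(w\cdot z+\zeta\cdot a)\,\phi(w\cdot z'+\zeta\cdot a')\big].
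\]
Let $\pi(a)=(a_1,|(a_2,a_3,\dots)|)$, $L_\sigma=\chi$ and $L_{\sigma'}=g^2C_{\sigma''}^2$. For $a,a',c,c'\in\ell^2$ of norm at most $C_\sigma$,
\[
|V_\phi(a,a')-V_\phi(c,c')|\le L_\phi|a\cdot a'-c\cdot c'|+\sC\big(|\pi(a)-\pi(c)|+|\pi(a')-\pi(c')|\big).
\]
\end{lemma}

\begin{proof}
Replace $a_1$ by $c_1$ and rescale the remaining coordinates of $a$, using any direction if they all vanish. This gives $\hat a$ with $\pi(\hat a)=\pi(c)$ and $|\hat a-a|=|\pi(a)-\pi(c)|$. Define $\hat a'$ likewise. Since $\phi$ is bounded and Lipschitz, these replacements change $V_\phi(a,a')$ and $a\cdot a'$ by at most the last term of the claimed bound.

The Gaussian pairs $(\zeta\cdot\hat a,\zeta\cdot\hat a')$ and $(\zeta\cdot c,\zeta\cdot c')$ have the same marginals. Their covariances are $g^2\hat a\cdot\hat a'$ and $g^2c\cdot c'$. Interpolate between the two with the marginals fixed. By Gaussian integration by parts, the derivative of the expectation in the covariance is the same expectation with $\phi'$ in place of $\phi$. After multiplication by $g^2$, this is at most $L_\phi$ in absolute value. For $\phi=\sigma$ the last bound follows from \eqref{eq:gchi} and the Cauchy--Schwarz inequality.
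\end{proof}

\end{document}
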